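# Saddle-point optimization for Markov decision processes without coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bas-Serrano and Neu showed that Mirror Prox, applied to a linearly relaxed saddle-point formulation of an average-reward Markov decision process, finds a policy with error $O(1/T)$ if the features are realizable and *coherent*. They also showed that without coherence, some near-solutions of the relaxed problem yield bad policies. We ask what happens to the solutions that the algorithm actually produces. In the setting of their counterexample, where only the value function is approximated, we prove that Mirror Prox converges to optimality under realizability alone, at the exact worst-case rate $\Theta(1/\log T)$. We then remove this exponential slowdown by adding one linear term to the objective, attached to a state taken from a short trajectory of an arbitrary policy. With $N$ features and mixing time $\tau$, the resulting restarted method finds an $\varepsilon$-optimal policy in $\widetilde O(N^2\tau^2\log(1/\varepsilon))$ iterations. It needs no coherence and tolerates approximate realizability.

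## 1. Introduction

An average-reward Markov decision process (MDP) can be solved as a linear program whose variables form a stationary state-action distribution and whose multipliers form a value function (Puterman, 1994). The usual way to shrink this program is to restrict the value function to the span of $N$ features (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003). This replaces the stationarity constraints by $N$ linear combinations of them. A distribution satisfying the relaxed constraints need not be stationary, so the policy extracted from it may visit states that the distribution ignores.

Bas-Serrano and Neu (2020) exclude this behavior with a *coherence* assumption, under which the features detect every violation of stationarity. Together with realizability, it gives an $O(1/T)$ bound for the policy computed by Mirror Prox (Nemirovski, 2004). They motivate the assumption with an incoherent example in which a near-solution of the relaxed problem gives a bad policy. That near-solution is chosen by hand, however, and the relaxed problem has many others. This suggests a question: *without coherence, does Mirror Prox itself still find an optimal policy, and how quickly?*

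We answer it in the setting of that example, where the value function is approximated and the distribution is not. Here coherence would require almost as many features as states. We obtain two results.

- **The unmodified algorithm converges, but exponentially more slowly.** Under realizability alone, its policy has error $O(1/\log T)$, with a constant that depends only logarithmically on the number of states. The rate is attained for every admissible step size, on MDPs of bounded size and mixing time with a single feature.
- **The slowdown can be avoided.** We add to the objective a multiple of the centered value of one state, the *anchor*. For a suitable anchor, the objective grows linearly away from the optimal value function, with a slope controlled only by $N$ and the mixing time. Every policy reaches such a state quickly. Restarted Mirror Prox then needs $\widetilde O(N^2\tau^2\log(1/\varepsilon))$ iterations. For comparison, the bound of Bas-Serrano and Neu is $\widetilde O(N^2\tau_{\rm mix}^2U^2/\varepsilon)$ and needs coherence with a conditioning constant $U$.

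Other analyses of primal-dual methods use different substitutes for coherence. Chen, Li and Wang (2018) assume nearly uniform stationary distributions. Cheng et al. (2020) incur an error that depends on approximating the value function of the output policy, and Neu and Okolo (2023) assume approximate closedness under Bellman operators. In offline learning, Zhan et al. (2022) need realizability of a regularized solution or two-sided coverage, and Chen and Jiang (2022) need an action gap. Our bounds use none of these conditions, although we assume exact access to the relaxed problem while those works use samples. Cai et al. (2024) prove slow convergence of the duality gap of last iterates in games. Our lower bound concerns the averaged iterate, whose duality gap does decay as $1/T$.

The closest precedent for our modification is the use of state-relevance weights in average-cost approximate linear programming by de Farias and Van Roy (2002, 2006). They observed that approximating the optimal gain need not produce a good policy. Guarantees under approximate realizability are known for discounted relaxed programs (Lakshminarayanan et al., 2018; Shariff and Szepesvári, 2020), where an initial distribution fixes the objective. Restarting under linear growth is also standard (Gilpin et al., 2012; Applegate et al., 2023), with rates that depend on an instance-specific condition number. Our contribution here is the choice of anchor and the resulting bound on that condition number.

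Section 2 fixes the setting, and Section 3 presents the relaxed problem and the lower bound. Section 4 states the positive results, Section 5 analyzes them, and Section 6 discusses their scope. The remaining proofs are in Appendix A.

**Notation.** We write $\operatorname{sp}(v)=\max v-\min v$. Inequalities and exponentials of vectors are taken entrywise, and scalars are identified with constant vectors.

## 2. Preliminaries

Consider an MDP with finite state space $\mathcal X$, transition function $P$, rewards $r(x,a)\in[0,1]$ and $m\ge2$ state-action pairs. Let $\Delta$ be the simplex over these pairs, and define
$$(Qv)(x,a)=\sum_{x'}P(x'|x,a)v(x')-v(x).$$
Policies are stationary and may randomize. We use the mixing assumption of Bas-Serrano and Neu.

**Assumption 1 (Uniform ergodicity).** There are $C\ge1$ and $\tau>0$ such that, with $\gamma=e^{-1/\tau}$, all policies $\pi$, state distributions $d,d'$ and integers $i\ge0$ satisfy $\|(d-d')P_\pi^i\|_1\le C\gamma^i\|d-d'\|_1$.

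Set $\tau_{\rm mix}=2C(\tau+1)$. We will use the assumption in the form
$$|\langle d-d',P_\pi^i\phi\rangle|\le C\gamma^i\operatorname{sp}(\phi)\qquad\text{for all }\phi\in\mathbb R^{\mathcal X}.\tag{1}$$

Each policy has a stationary state distribution $d_\pi$, a stationary state-action distribution $\mu_\pi$, and an average reward $\rho_\pi$. Since $Q^\top\mu_\pi=0$,
$$\rho_\pi=\langle\mu_\pi,r+Qv\rangle\qquad\text{for every }v.\tag{2}$$

The optimal average reward $\rho^*$ and an optimal value function $v^*$ satisfy $\max_a(r+Qv^*)(x,a)=\rho^*$ in every state (Puterman, 1994, Section 8.4). Define the gaps
$$\Gamma=\rho^*-r-Qv^*\ge0,\qquad \Gamma_\pi(x)=\sum_a\pi(a|x)\Gamma(x,a).$$
By (2), $\rho^*-\rho_\pi=\langle d_\pi,\Gamma_\pi\rangle$. Fix a deterministic policy $\pi^*$ with $\Gamma_{\pi^*}=0$, and denote its transition matrix and stationary distributions by $P_*$, $d^*$ and $\mu^*$. Iterating its Bellman equation and summing (1) gives $\operatorname{sp}(v^*)\le C/(1-\gamma)\le\tau_{\rm mix}/2$.

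## 3. The relaxed saddle-point problem without coherence

Let $F$ be an $|\mathcal X|\times N$ feature matrix with entries in $[-1,1]$. The relaxed problem is
$$\min_{u\in\mathbb R^N}\max_{y\in\Delta}\ \langle y,r+QFu\rangle.\tag{3}$$

**Assumption 2 (Realizability).** There is a $u^*$ with $Fu^*=v^*$.

Bas-Serrano and Neu also allow distributions of the form $W^\top y$ for a stochastic matrix $W$. Problem (3) is the case $W=I$. Their coherence assumption asks the column space of $F$ to contain every residual $Q^\top W^\top y$. Under Assumption 1, the kernel of $Q$ consists of the constant vectors, so for $W=I$ coherence forces $N\ge|\mathcal X|-1$.

For an objective $\mathcal L(u,y)=\langle y,r+Au\rangle-\langle c,u\rangle$, Mirror Prox starts from a point $u_0$ and the uniform distribution $y_0$, and iterates
$$
\begin{aligned}
\hat u_{t+1}&=u_t-\eta_u(A^\top y_t-c),&\qquad \hat y_{t+1}&\propto y_t\,e^{\eta_y(r+Au_t)},\\
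u_{t+1}&=u_t-\eta_u(A^\top\hat y_{t+1}-c),& y_{t+1}&\propto y_t\,e^{\eta_y(r+A\hat u_{t+1})}.
\end{aligned}\tag{4}
$$
Let $\bar u_T$ and $\bar y_T$ be the averages of $\hat u_t$ and $\hat y_t$ over $1\le t\le T$.

By *plain Mirror Prox* we mean the algorithm of Bas-Serrano and Neu: $A=QF$, $c=0$, $u_0=0$ and $\eta_u=\eta_y=\eta\le1/(4N)$. It outputs the policy $\pi_T(a|x)\propto\bar y_T(x,a)$, whose average reward we denote by $\rho_T$. (Their text writes the average over $y_t$. We use $\hat y_t$, the sequence to which their duality-gap argument applies.)

Some restriction on $W$ is unavoidable, as the following variant of Example 1 of Zhan et al. (2022) shows. In state $o$, one action stays in place and the other moves to state $b$ with probability $1/2$. Both pay $1$. In state $b$, both actions return to $o$, one paying $1$ and the other $0$. Let $F$ be constant, and let $W$ select every pair except the good action at $b$. Then $v^*=0$ and the optimal distribution that stays at $o$ are both realizable. Yet Mirror Prox always weights the two actions at $o$ equally, and its policy has error $1/5$ for every $T$.

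For $W=I$ such a failure cannot persist, but it can last exponentially long.

**Theorem 1.** *There are absolute constants $c_0>0$ and $\ell$ with the following property. For every $\eta\in(0,1/4]$ and $T\ge8/\eta$, there is an MDP with $\ell+2$ states and two actions that satisfies Assumption 1 with $C=1$, $\gamma=1/2$ and Assumption 2 with $N=1$, $u^*=1$, and on which plain Mirror Prox has*
$$\rho^*-\rho_t\ge\frac{c_0}{\log(\eta T)}\qquad\text{for all }1\le t\le T.$$

The MDP has a home state $o$, a trap $b$, and $\ell=2\cdot10^6$ auxiliary states. Put $p=1/(8\log(\eta T))\le1/16$. Let $f$ equal $0$ at $o$, $1/4$ at $b$, and $p$ at each auxiliary state. Every action leads to $b$ with the probability shown below, and to $o$ otherwise.

| State and action | Probability of $b$ | $r$ | $q=Qf$ | $\Gamma$ |
|---|---|---|---|---|
| $o$, either action | $4p$ | $1/2+p$ | $p$ | $0$ |
| auxiliary, first action | $0$ | $1/2-p$ | $-p$ | $0$ |
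| auxiliary, second action | $8p$ | $1/2-p$ | $p$ | $2p$ |
| $b$, good action | $0$ | $1/4$ | $-1/4$ | $0$ |
| $b$, bad action | $0$ | $0$ | $-1/4$ | $1/4$ |

The last column equals $1/2-r+q$ and has minimum zero in each state. Hence $\rho^*=1/2$ and $v^*=-f$, and we take $F=v^*$. Every action reaches $o$ with probability at least $1/2$, which gives Assumption 1.

Every policy spends a fraction of order $p$ of its time in the trap. The single relaxed constraint, however, can be balanced at the auxiliary states. The iterates therefore soon give the trap mass $e^{-\Omega(1/p)}$, and the averaged policy there remains close to the one formed in the early iterations. Appendix A.4 proves this.

## 4. Algorithm and main results

Our first positive result shows that the rate in Theorem 1 is the worst possible. Define
$$\Lambda=\tfrac12\|u^*\|_2^2+\log m+1.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is a constant $\kappa$, bounded by a polynomial in $\tau_{\rm mix}$, such that whenever $\eta T>1$, plain Mirror Prox satisfies*
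$$\rho^*-\rho_T\le\frac{\kappa\Lambda}{\log(\eta T)}.$$

In particular, the algorithm converges to optimality on the counterexample of Bas-Serrano and Neu, with its rewards rescaled to $[0,1]$.

We now describe the faster method. Let $\mathcal V$ be the span of the columns of $F$ and the constant vector, and let $n=\dim\mathcal V\le N+1$. Choose a distribution $\nu$ on $\mathcal X$ with
$$\|g\|_\infty^2\le2n\,\langle\nu,g^2\rangle\qquad\text{for all }g\in\mathcal V.\tag{5}$$
By the theorem of Kiefer and Wolfowitz (1960), one exists even with $n$ in place of $2n$. A distribution satisfying (5) can be computed from $F$ in polynomial time (Khachiyan, 1996).

Let the columns of $\Psi$ be an $L_2(\nu)$-orthonormal basis of $\{g\in\mathcal V:\langle\nu,g\rangle=0\}$. Since $Q$ annihilates constants, $Q\Psi$ can be computed from $QF$. Set
$$L=\sqrt{8n},\qquad H=\big\lceil\tau\log\big(48Cn(n+1)\big)\big\rceil,\qquad K=12(n+1)H.$$
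By (5), every row of $Q\Psi$ has Euclidean norm at most $L$. For a state $x_0$, the *anchored problem* is
$$\min_u J_{x_0}(u),\qquad J_{x_0}(u)=\max_{y\in\Delta}\ \langle y,r+Q\Psi u\rangle-\frac{(\Psi u)(x_0)}{K}.\tag{6}$$

**Anchored Mirror Prox**, with parameters $\varepsilon,\delta\in(0,1)$, proceeds as follows.

1. Run any policy from any state for $H\lceil\log_2(1/\delta)\rceil$ steps.
2. For each visited state $x_0$, set $u=0$ and $R=\tau_{\rm mix}$. While $LR>\varepsilon/2$, run (4) on problem (6) from $u_0=u$, using
$$T_0=\big\lceil32nK\sqrt{2\log m}\,\big\rceil\text{ iterations},\qquad \eta_u=\frac{R}{L\sqrt{2\log m}},\qquad \eta_y=\frac{\sqrt{2\log m}}{LR}.$$
After each such run, replace $u$ by $\bar u_{T_0}$ and $R$ by $R/2$.
3. Among the resulting vectors, select one that maximizes $\min_x\max_a(r+Q\Psi u)(x,a)$. Output a policy that is greedy with respect to $r+Q\Psi u$.

The guarantee needs only approximate realizability. Let
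$$\varepsilon_0=\min_{v\in\mathcal V}\operatorname{sp}(v-v^*),$$
which is zero under Assumption 2.

**Theorem 3.** *Suppose that Assumption 1 holds and $\varepsilon\ge128nK\varepsilon_0$. With probability at least $1-\delta$, Anchored Mirror Prox outputs a policy $\pi$ with $\rho^*-\rho_\pi\le\varepsilon$. Its total number of iterations is*
$$O\!\left(N^2H^2\sqrt{\log m}\;\log\frac2\delta\;\log\frac{N\tau_{\rm mix}}{\varepsilon}\right).$$

Each iteration costs $O(mN)$ operations. Apart from the trajectory in step 1, the algorithm sees the dynamics only through $QF$ and the constants $C,\tau$. Approximation error is amplified by a factor of $O(N^2H)$, independently of the number of states.

## 5. Analysis

All three theorems use the basic inequality for Mirror Prox due to Nemirovski (2004). Appendix A.1 recalls its proof.

**Lemma 1.** *Suppose that the rows of $A$ have Euclidean norm at most $(\eta_u\eta_y)^{-1/2}$. Fix any $u$ and any $y\in\Delta$, and let $D_t=\|u-u_t\|_2^2/(2\eta_u)+\mathrm{KL}(y\|y_t)/\eta_y$. Then*
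$$\mathcal L(\hat u_{t+1},y)-\mathcal L(u,\hat y_{t+1})\le D_t-D_{t+1}.$$

The lemma applies to plain Mirror Prox because the rows of $QF$ have norm at most $2\sqrt N\le1/\eta$.

### 5.1 Plain Mirror Prox

Without coherence, we cannot show that $\bar y_T$ is nearly stationary. We use the exponential form of the iterates instead. Define
$$g_t=\eta\sum_{i=1}^tF(\hat u_i-u^*),\qquad \hat g_{t+1}=g_t+\eta F(u_t-u^*).$$

**Lemma 2.** *There are numbers $\lambda_t,\hat\lambda_t\ge0$ with*
$$y_t=e^{-\eta t\Gamma+Qg_t-\lambda_t},\qquad \hat y_t=e^{-\eta t\Gamma+Q\hat g_t-\hat\lambda_t}.$$
*The quantity $E_t=\frac12\|u_t-u^*\|_2^2+\lambda_t$ satisfies*
$$E_0=\Lambda-1,\qquad E_{t+1}\le E_t-\eta\langle\hat y_{t+1},\Gamma\rangle,\qquad \hat\lambda_{t+1}\le E_t+\tfrac12.$$

The proof is in Appendix A.2. Averaging over an initial segment of the run now gives a potential function for each time scale.

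**Lemma 3.** *Let $\pi=\pi_T$. For every real $s\in[2,T]$, there is a function $w_s$ with $\min w_s=0$ such that*
$$Qw_s\le\Lambda+\eta s\Gamma\qquad\text{and}\qquad \eta s\,\Gamma_\pi\le\Lambda e^{\Lambda+w_s}.$$

*Proof.* Let $j=\lceil s\rceil$, and let $w_s$ be the average of $\hat g_1,\dots,\hat g_j$, shifted to have minimum zero. We have $\hat\lambda_t\le\Lambda$ and $(j+1)/2\le s$, so Jensen's inequality gives
$$1\ge\frac1j\sum_{t=1}^j\hat y_t\ge e^{-\eta s\Gamma+Qw_s-\Lambda}.$$
This proves the first claim.

At the pair $(x,\pi^*(x))$, we have $\Gamma=0$ and $Qw_s\ge-w_s(x)$. The cumulative mass $Y(x)=\sum_{t=1}^T\sum_a\hat y_t(x,a)$ is therefore at least $se^{-\Lambda-w_s(x)}$. Lemma 2 also gives
$$\eta Y(x)\Gamma_\pi(x)\le\eta\sum_{t=1}^T\langle\hat y_t,\Gamma\rangle\le\Lambda.$$
The second claim follows. ∎

Thus the policy has small gaps where the potential is small, and the potential grows slowly where the gaps are small. The next lemma, proved in Appendix A.3, turns slow growth into a tail bound. Let $h=\lceil\tau\log(4C)\rceil$.

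**Lemma 4.** *Let $\pi$ be any policy. If $\min w=0$ and $P_\pi w\le w+\beta$, then $d_\pi(w>B)\le16h\beta/B$ for all $B>0$.*

**Proof of Theorem 2.** Write $\pi=\pi_T$, $Z=\log(\eta T)/\Lambda$ and $k=\lceil Z^{1/5}\rceil$. There is a $Z_0$, polynomial in $\tau_{\rm mix}$, such that $Z\ge Z_0$ implies
$$96(k+1)^4\le Z,\qquad 8(k+1)C^2\gamma^k\le1/Z.\tag{7}$$
For $Z<Z_0$, the theorem holds with any $\kappa\ge Z_0$, since $\rho^*-\rho_\pi\le1$. We may therefore assume (7).

*Step 1: a sequence of time scales.* Put $s_0=T$ and, for $0\le j\le k$,
$$B_j=\frac{\Lambda Z}{8(k+1-j)^2},\qquad s_{j+1}=s_je^{-\Lambda-B_j}.$$
Since $\sum_{j\le k}(\Lambda+B_j)\le\Lambda Z/2$, we have $\eta s_{k+1}\ge e^{\Lambda Z/2}$. In particular, every $s_j$ lies in $[2,T]$.

The sets $G_j=\{x:\eta s_j\Gamma_\pi(x)\le\Lambda\}$ increase with $j$. Let $\pi^j$ be the policy that follows $\pi$ on $G_j$ and $\pi^*$ elsewhere. Writing $w^j=w_{s_j}$, Lemma 3 gives
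$$P_*w^j\le w^j+\Lambda,\qquad P_{\pi^j}w^j\le w^j+2\Lambda,\qquad \{w^j\le B_j\}\subseteq G_{j+1}.\tag{8}$$
The policy $\pi'=\pi^{k+1}$ has gap at most $\Lambda/(\eta s_{k+1})$ in every state. Hence
$$\rho^*-\rho_{\pi'}\le\Lambda e^{-\Lambda Z/2}\le1/Z.\tag{9}$$

*Step 2: a stopping time.* Run $\pi$ from $X_0\sim d^*$. Let $\sigma$ be the first $j\le k$ with $w^j(X_j)>B_j$, or $\infty$ if there is none, and put $p_j=\mathbb P(\sigma=j)$.

On the event $\{\sigma=j\}$, the states $X_0,\dots,X_{j-1}$ lie in $G_j$ by (8). This event therefore has the same probability under $\pi^j$, and
$$p_j\le\mathbb P^{\pi^j}_{d^*}\big(w^j(X_j)>B_j\big).$$

We bound this probability in two ways. First, Markov's inequality conditional on $X_0$ gives
$$p_j\le\big\langle d^*,\min\{1,w^j/B_j\}\big\rangle+2k\Lambda/B_j.$$
Running $\pi^*$ for $k$ steps from a minimizer of $w^j$, and using (1) and (8), bounds the inner product by $k\Lambda/B_j+C\gamma^k$. By (7),
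$$\sum_{j=0}^kp_j\le\frac{24(k+1)^4}{Z}+(k+1)C\gamma^k\le\frac12.\tag{10}$$
Second, (1) and Lemma 4 applied to $\pi^j$ give
$$p_j\le\frac{256h(k+1-j)^2}{Z}+C\gamma^j.\tag{11}$$

*Step 3: comparing $\pi$ with $\pi'$.* Let $D=\rho_{\pi'}-\rho_\pi$. By (9), we may assume $D\ge0$. Start both policies from $d^*$. They agree in every state visited before $\sigma$, so their trajectories can be coupled up to time $\min\{\sigma,k\}$.

If $\sigma=\infty$, their expected rewards at time $k$ coincide. If $\sigma=j$, then by (1) the conditional expected reward of $\pi'$ at time $k$ exceeds that of $\pi$ by at most $D+2C\gamma^{k-j}$. Applying (1) also from time zero yields
$$D\le2C\gamma^k+\sum_{j=0}^kp_j\big(D+2C\gamma^{k-j}\big).$$
Now use (10), (11) and $\sum_{i\ge0}(i+1)^2\gamma^i\le2(\tau+1)^3$ to obtain
$$D\le4C\gamma^k+4(k+1)C^2\gamma^k+\frac{2048\,Ch(\tau+1)^3}{Z}.$$
By (7), the first two terms sum to at most $1/Z$. Adding (9) proves the theorem with $\kappa=\max\{Z_0,\ 2+2048\,Ch(\tau+1)^3\}$. ∎

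### 5.2 Anchored Mirror Prox

For $w\in\mathcal V$, define
$$\omega(w)=\max_x\,(P_*w-w)(x).$$
This is nonnegative, since $P_*w-w$ has mean zero under $d^*$. We call $x_0$ an *anchor* if
$$w(x_0)-\min w\le K\omega(w)+\frac{\operatorname{sp}(w)}{4n}\qquad\text{for all }w\in\mathcal V.\tag{12}$$

For a fixed state $x_0$, optional stopping gives an inequality of this kind with $K$ replaced by the maximal expected hitting time of $x_0$ under $\pi^*$. That time can be of order $|\mathcal X|$ for every state. The next lemma shows that the dimension of $\mathcal V$ can take the place of $|\mathcal X|$, and that anchors can be found without knowing $\pi^*$.

**Lemma 5.** *From any initial state, any policy visits an anchor within $H$ steps with probability at least $1/2$.*

*Proof.* Consider the set
$$S=\big\{g\in\mathcal V:\ 0\le g\le4nK,\quad P_*g\le g+1,\quad \langle d^*,g\rangle\le2H\big\}.$$
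It is compact and convex, and the constant function $1$ lies in its interior. Let $\bar g\in S$ be its centroid. Minkowski's centroid inequality states that a convex body in dimension $n$ with centroid $\bar g$ contains $\bar g-(g-\bar g)/n$ whenever it contains $g$ (see Schneider, 2014). All members of $S$ are nonnegative, so
$$g\le(n+1)\bar g\qquad\text{for all }g\in S.\tag{13}$$

We first show that every state in $G=\{\bar g\le12H\}$ is an anchor. Condition (12) is trivial for constant $w$. For nonconstant $w\in\mathcal V$, put
$$g=\frac{w-\min w}{\max\{\omega(w),\ \operatorname{sp}(w)/(4nK)\}}.$$
Then $0\le g\le4nK$ and $P_*g\le g+1$. At a minimizer $x$ of $g$, inequality (1) and the choice of $H$ give
$$\langle d^*,g\rangle\le(P_*^Hg)(x)+4nKC\gamma^H\le H+H.$$
Thus $g\in S$. By (13), $g(x_0)\le K$ for all $x_0\in G$, which implies (12).

It remains to show that every policy $\pi$ reaches $G$. Under $\pi^*$ started from $d^*$, the process $\bar g(X_i)+H-i$, for $0\le i\le H$, is a nonnegative supermartingale with initial mean at most $3H$. By the maximal inequality, $X_0,\dots,X_H$ all lie in $G$ with probability at least $3/4$.

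The same then holds for the policy $\pi'$ that follows $\pi^*$ on $G$ and $\pi$ elsewhere. Applying (1) to $\pi'$, we obtain from any initial state
$$\mathbb P^{\pi'}(X_H\in G)\ge\tfrac34-C\gamma^H\ge\tfrac12.$$
Since $\pi$ and $\pi'$ agree until the first visit to $G$, the lemma follows. ∎

Let $u^\circ$ satisfy $\operatorname{sp}(\Psi u^\circ-v^*)=\varepsilon_0$. Then
$$\big\|r+Q\Psi u^\circ-(\rho^*-\Gamma)\big\|_\infty\le\varepsilon_0.\tag{14}$$

**Lemma 6.** *If $x_0$ is an anchor, then for every $u$,*
$$J_{x_0}(u)-J_{x_0}(u^\circ)\ge\frac{\|u-u^\circ\|_2}{KL}-2\varepsilon_0.$$

*Proof.* Put $w=\Psi(u-u^\circ)$, $\alpha=-\min w$ and $g=w+\alpha$. Then $g\ge0$ and $\langle\nu,g\rangle=\alpha$. By (5),
$$\|g\|_\infty^2\le2n\langle\nu,g^2\rangle\le2n\alpha\|g\|_\infty.$$
Consequently,
$$\operatorname{sp}(w)\le2n\alpha,\qquad \|u-u^\circ\|_2^2\le\langle\nu,g^2\rangle\le2n\alpha^2.$$
The anchor property now gives $w(x_0)\le K\omega(w)-\alpha/2$.

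Evaluating (14) at the actions of $\pi^*$ shows that $\max(r+Q\Psi u)\ge\rho^*-\varepsilon_0+\omega(w)$. It also shows that $\max(r+Q\Psi u^\circ)\le\rho^*+\varepsilon_0$. Therefore
$$J_{x_0}(u)-J_{x_0}(u^\circ)\ge\omega(w)-2\varepsilon_0-\frac{w(x_0)}K\ge\frac{\alpha}{2K}-2\varepsilon_0.$$
Finally, $\alpha/2\ge\|u-u^\circ\|_2/L$. ∎

**Proof of Theorem 3.** By Lemma 5 and the Markov property, the trajectory contains an anchor $x_0$ with probability at least $1-\delta$. We claim that for this state, step 2 maintains $\|u-u^\circ\|_2\le R$.

The claim holds initially, since $\|u^\circ\|_2\le\operatorname{sp}(v^*)+\varepsilon_0\le\tau_{\rm mix}$. Suppose it holds before one run of (4). Sum Lemma 1 with comparator $(u^\circ,y)$ and maximize over $y$ to get
$$J_{x_0}(\bar u_{T_0})-J_{x_0}(u^\circ)\le\frac1{T_0}\left(\frac{R^2}{2\eta_u}+\frac{\log m}{\eta_y}\right)=\frac{LR\sqrt{2\log m}}{T_0}\le\frac{R}{4KL}.$$
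Lemma 6 then gives $\|\bar u_{T_0}-u^\circ\|_2\le R/4+2KL\varepsilon_0$. The run takes place only if $LR>\varepsilon/2\ge8L^2K\varepsilon_0$, so this distance is at most $R/2$. The claim follows.

At termination, $\|Q\Psi(u-u^\circ)\|_\infty\le LR\le\varepsilon/2$. Together with (14), this gives
$$\min_x\max_a(r+Q\Psi u)(x,a)\ge\rho^*-\varepsilon_0-\varepsilon/2\ge\rho^*-\varepsilon.$$
The vector selected in step 3 satisfies the same inequality. By (2), its greedy policy has average reward at least $\rho^*-\varepsilon$.

There are at most $H\lceil\log_2(1/\delta)\rceil+1$ candidate states, each using $T_0\lceil\log_2(2L\tau_{\rm mix}/\varepsilon)\rceil$ iterations. This gives the stated count. ∎

## 6. Discussion

When only the value function is approximated, plain Mirror Prox does not need coherence to converge. Without it, however, the worst-case number of iterations grows from order $1/\varepsilon$ to $\exp(\Theta(1/\varepsilon))$, with the other parameters fixed. Theorem 3 shows that this cost comes from the formulation: the data $(r,F,QF)$ determine a near-optimal policy in a stable way, and one extra linear term makes it efficiently computable. For $W=I$, this also answers the closing question of Bas-Serrano and Neu about assumptions that hold only approximately. Realizability may be approximate, and coherence may fail entirely.

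The main limitation is that an iteration with $W=I$ touches every state-action pair. The example in Section 3 shows that Theorem 2 fails for arbitrary realizable $W$. Theorem 3 does extend to any $W$ with $M$ rows for which the rows of $W[r,QF]$ and of $[r,QF]$ have the same convex hull, a condition similar to the core-set assumption of Neu and Okolo (2023). The function $J_{x_0}$ is then unchanged and an iteration costs $O(MN)$, although preprocessing and step 3 still involve all states.

The lower bound is a worst-case statement: its MDP depends on $T$, and its constant is very small. We have not determined the optimal dependence on $\tau_{\rm mix}$ and $\Lambda$ in Theorem 2, or the smallest possible amplification of $\varepsilon_0$ in Theorem 3. It also remains open whether anchors can be found efficiently when only the optimal policy is known to mix.

## Appendix A. Omitted proofs

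### A.1 The proof of Lemma 1

Write $z=(u,y)$, $\hat z=(\hat u_{t+1},\hat y_{t+1})$ and $\mathcal G(z)=(A^\top y-c,\,-r-Au)$. Let $D(\cdot\|\cdot)$ be the Bregman divergence for which $D_t=D(z\|z_t)$. The optimality conditions of the two steps in (4) give
$$\langle\mathcal G(\hat z),z_{t+1}-z\rangle\le D_t-D_{t+1}-D(z_{t+1}\|z_t),$$
$$\langle\mathcal G(z_t),\hat z-z_{t+1}\rangle\le D(z_{t+1}\|z_t)-D(z_{t+1}\|\hat z)-D(\hat z\|z_t).$$
The bound on the rows of $A$, followed by the AM–GM and Pinsker inequalities, gives
$$
\begin{aligned}
\langle\mathcal G(\hat z)-\mathcal G(z_t),\hat z-z_{t+1}\rangle
&\le\frac{\|\hat y_{t+1}-y_t\|_1\|\hat u_{t+1}-u_{t+1}\|_2+\|\hat u_{t+1}-u_t\|_2\|\hat y_{t+1}-y_{t+1}\|_1}{\sqrt{\eta_u\eta_y}}\\
&\le D(z_{t+1}\|\hat z)+D(\hat z\|z_t).
\end{aligned}
$$
Add the three inequalities and use $\langle\mathcal G(\hat z),\hat z-z\rangle=\mathcal L(\hat u_{t+1},y)-\mathcal L(u,\hat y_{t+1})$. ∎

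### A.2 The proof of Lemma 2

We have $r+QFu=\rho^*-\Gamma+QF(u-u^*)$. Unrolling (4) gives the exponential forms, with $\lambda_t$ and $\hat\lambda_t$ the logarithms of the normalizing sums. Since $\langle\mu^*,\Gamma\rangle=0$ and $Q^\top\mu^*=0$,
$$\lambda_t=\langle\mu^*,-\log y_t\rangle\ge0,$$
and likewise $\hat\lambda_t\ge0$. In particular, $\lambda_0=\log m$, so $E_0=\Lambda-1$.

The difference between $\lambda_t$ and $\mathrm{KL}(\mu^*\|y_t)$ does not depend on $t$. Also, $\mathcal L(\hat u_{t+1},\mu^*)-\mathcal L(u^*,\hat y_{t+1})=\langle\hat y_{t+1},\Gamma\rangle$. Lemma 1 with comparator $(u^*,\mu^*)$ therefore gives the bound on $E_{t+1}$. Finally,
$$\hat\lambda_{t+1}=\lambda_t+\log\big\langle y_t,e^{-\eta\Gamma+\eta QF(u_t-u^*)}\big\rangle\le\lambda_t+\|u_t-u^*\|_2\le E_t+\tfrac12.\qquad∎$$

### A.3 The proof of Lemma 4

We may assume $B\ge8h\beta$, since otherwise the bound exceeds one. From a minimizer of $w$, Markov's inequality gives $\mathbb P(w(X_h)>B/2)\le2h\beta/B\le1/4$. Since $C\gamma^h\le1/4$, inequality (1) shows that $\mathbb P(w(X_h)\le B/2)\ge1/2$ from every initial state.

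Let $\psi=\max\{1-w/B,0\}$, which takes values in $[0,1]$. By Jensen's inequality, $P_\pi^h\psi\ge\psi-h\beta/B$. For the stationary chain, it follows that
$$\mathbb E\big(\psi(X_h)-\psi(X_0)\big)^2=2\big\langle d_\pi,\psi\,(\psi-P_\pi^h\psi)\big\rangle\le\frac{2h\beta}{B}.$$
On the event $\{w(X_0)>B,\ w(X_h)\le B/2\}$, the square is at least $1/4$. The left side is thus at least $d_\pi(w>B)/8$. ∎

### A.4 The proof of Theorem 1

Here $m=2\ell+4$ and $\mathcal L(u,y)=\langle y,r-uq\rangle$. In Lemma 2 we have $g_t=\theta_tf$ and $\hat g_t=\hat\theta_tf$, where
$$\theta_t=\eta\sum_{i=1}^t(1-\hat u_i),\qquad \hat\theta_{t+1}=\theta_t+\eta(1-u_t).$$
In particular,
$$\hat y_t=\exp\big(-\eta t\Gamma+\hat\theta_tq-\hat\lambda_t\big).\tag{15}$$
We show that $\hat\theta_t$ first grows linearly and then stays large. Put $t_0=\lceil3/(p\eta)\rceil$, so that $3\le p\eta t_0\le4$.

*Up to time $t_0$.* Let $\xi$ be uniform on the $2\ell$ auxiliary pairs. Then $\langle\xi,q\rangle=0$, $\langle\xi,r\rangle=1/2-p$ and $\langle\xi,\Gamma\rangle=p$. Set $V_t=u_t^2/2+\mathrm{KL}(\xi\|y_t)$. Lemma 1 with comparator $(0,\xi)$ gives
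$$V_{t+1}\le V_t+2p\eta\,\hat y_{t+1}(o),$$
where $\hat y_t(o)$ is the total mass of the two home pairs.

By (15), each home pair has $e^{2p\eta t}$ times the mass of each auxiliary pair with the second action, and the latter mass is at most $1/\ell$. Since $V_0=\log(1+2/\ell)$, we obtain
$$V_t\le\frac{2+16e^8}{\ell}\le\frac1{32}\qquad(t\le t_0).$$
Hence $|u_t|\le1/4$ for $t\le t_0$. Also, $|\hat u_{t+1}-u_t|\le\eta\|q\|_\infty\le1/16$. It follows that
$$\eta t/2\le\hat\theta_t\le3\eta t/2\qquad(1\le t\le t_0).\tag{16}$$

*After time $t_0$.* Computing $\langle\xi,-\log y_t\rangle$ in two ways gives
$$p\eta t+\lambda_t=\log(2\ell)+\mathrm{KL}(\xi\|y_t).$$
Therefore
$$E_{t_0}\le\frac{25}{32}+\log(2\ell)+\frac1{32}-3\le\log\ell-1.$$
By Lemma 2, $\hat\lambda_t\le\log\ell-1/2$ for all $t>t_0$. The auxiliary pairs with the first action have total mass $\ell e^{-p\hat\theta_t-\hat\lambda_t}\le1$. Thus
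$$\hat\theta_t\ge\frac1{2p}\qquad(t>t_0).\tag{17}$$

*The policy in the trap.* By (15), (16), (17) and $\hat\lambda_t\ge0$, each action $a$ at $b$ satisfies
$$\eta\sum_{t=1}^T\hat y_t(b,a)\le\eta\sum_{t\ge1}e^{-\eta t/8}+\eta Te^{-1/(8p)}\le9.$$

For $t\le1/\eta$, bound (16) shows that the exponents in (15) differ by at most $1$. Every entry of $\hat y_t$ is then at least $1/(em)$, so for such $t$ the policy $\pi_t$ takes the bad action with probability at least $1/(em)$.

For $1/\eta<t\le T$, the first $\lfloor1/\eta\rfloor$ iterations give $\eta\sum_{i\le t}\hat y_i(b,\text{bad})\ge1/(2em)$, while the corresponding sum over both actions is at most $18$. In both cases,
$$\pi_t(\text{bad}\mid b)\ge\frac1{36em}.$$
Every policy has $d_\pi(b)=4p/(1+4p)\ge3p$. Consequently, for all $t\le T$,
$$\rho^*-\rho_t\ge3p\cdot\frac1{36em}\cdot\frac14=\frac{1}{384\,e\,m\log(\eta T)}.\qquad∎$$

The transience of the auxiliary states is inessential. Mix every transition with weight $\zeta>0$ of the uniform distribution, and redefine the rewards as $1/2-\Gamma+Qf$ with the new $Q$. For small $\zeta$, the rewards stay in $[0,1]$, while $v^*$, $\Gamma$ and the mixing bound are preserved. Every policy is now irreducible. The first $T$ iterates and their average rewards are continuous in $\zeta$, so the theorem persists with half the constant.
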